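# Tight bounds on task complexity for meta linear regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner tries to approach the oracle that knows the distribution of tasks. The number of training tasks this requires has mostly been studied for Gaussian, low-dimensional or finitely supported task distributions. We determine it for linear regression with an arbitrary task distribution on the unit ball. Suppose that training tasks have $n$ examples, the novel task has $k$ examples, the inputs are Gaussian in dimension $d$, and the noise level $\sigma$ is small. For all $1\le n\le k<d$, the number of tasks needed to come within a small constant of the oracle is

$$\Theta\!\left(d\,\sigma^{-(2k-n)}\log(1/\sigma)\right),$$

with constants independent of $d$ and $\sigma$. For polynomial features and $n<k$, the task complexity is infinite, exponential in $1/\sigma$, or subexponential, and two ranks of the feature map decide which case occurs. In ordinary polynomial regression it is always infinite or exponential.

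## 1 Introduction

Few-shot learners are trained on many tasks and then solve a new one from a handful of examples. Their training data can be extended by adding tasks or by adding examples to each task. A theory of meta-learning should say how these resources trade against each other, and how both depend on the number of shots at test time.

Lucas et al. (2020) posed this question for $M$ training tasks of $n$ examples and a novel task of $k$ examples. Their lower bound for linear regression discounts the $Mn$ training examples by a factor $2^{-d}$, which they interpret as the cost of covering the environment. They observe that their lower bounds keep the same rate when task identities are hidden. Their upper bound concerns a hierarchical Gaussian estimator, and they leave open the gap between the two bounds when there are many tasks.

We study their regression problem with a completely unknown distribution of tasks, in the few-shot regime $k<d$. The novel examples then leave $d-k$ directions of the parameter undetermined, however small the noise, and only the training tasks can supply them.

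Our contributions are the following.

- For Gaussian inputs and $n\le k$, we prove upper and lower bounds on task complexity that match in their dependence on $d$ and $\sigma$, including the logarithm. For $n>k$ our bounds match up to a factor $\log(1/\sigma)$.
- The bounds give an exchange rate for $n<k$. One more example per training task saves a factor $1/\sigma$ in tasks. Competing with an oracle that has one more shot costs a factor $1/\sigma^2$. The dimension enters only linearly.
- We classify all polynomial feature maps by the cost of learning from tasks shorter than the novel task. This includes the polynomial regression example of Lucas et al.

## 2 Related work

The view of tasks as draws from an environment is due to Baxter (2000), and comparison with a Bayes oracle goes back to Robbins (1956). Guarantees for meta linear regression usually assume a shared subspace (Tripuraneni et al., 2021), a Gaussian prior (Wu et al., 2024), or finitely many separated tasks (Kong et al., 2020). Kong et al. also show that many small tasks can help when some larger ones are available. Recent algorithms learn finite mixtures of regressions from single examples (Diakonikolas and Kane, 2024; arXiv:2612.50967), with bounds that grow with the number of components. We make none of these assumptions, but our learner is not computationally efficient.

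Empirical Bayes theory allows arbitrary priors and gives nearly parametric regret in fixed dimension (Saha and Guntuboyina, 2020; Polyanskiy and Wu, 2021; Cannella et al., 2026). There the whole parameter is observed with noise, and training and test observations have the same form. Our tasks reveal only a few projections of the parameter, and a training task may reveal fewer than the novel task.

Random coefficient regression has long been treated as a tomography problem (Beran et al., 1996; Hoderlein et al., 2010). That work estimates a smooth density on $\mathbb R^d$, at rates that deteriorate with $d$. We borrow filtered backprojection from it, but apply it in the label space of a simulated task. We combine it with the exponentiated gradient update for mixtures (Helmbold et al., 1997). Our Gaussian lower bound uses random codes, Fano's inequality, and the energy method for projections (Kaufman, 1968).

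Our classification builds on three known phenomena. Projections confined to an algebraic hypersurface do not determine a distribution (Cuesta-Albertos et al., 2007). Tomography with a limited range of angles is severely ill-posed (Natterer, 1986; Gaillac and Gautier, 2022). Real varieties can have several typical ranks (Blekherman and Teitler, 2015). We show that these obstructions produce constant few-shot regret, and we determine the order of their cost.

## 3 Novel task regret

Notation is collected in Appendix A. A task is a vector $\theta$ in the unit ball $\mathbb B\subset\mathbb R^d$. It generates independent examples

$$x\sim\mu,\qquad y=\langle x,\theta\rangle+\sigma\xi,\qquad \xi\sim\mathcal N(0,1),$$

where $\mu$ and $\sigma\in(0,1/2]$ are known. An *environment* is any probability measure $G$ on $\mathbb B$. Write $P_G^j$ for the law of $j$ examples $(X,y)$ from one task $\theta\sim G$.

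The meta-training set $W$ consists of $M$ independent draws from $P_G^n$. The support set $S$ consists of $k$ examples from a fresh task $\theta\sim G$.

**The oracle benchmark.** The minimax risk of Lucas et al. takes a supremum over the training and novel tasks separately. Once the training tasks are fixed, $W$ is merely independent randomization, so under squared loss that risk equals the i.i.d. minimax risk. To measure the benefit of meta-training we compare instead with the oracle $\theta_G(S)=\mathbb E_G[\theta\mid S]$, whose risk we denote by $\mathcal R(G)$. The regret of a meta-learner $\hat\theta$ is

$$\mathbb E\|\hat\theta(W,S)-\theta\|^2-\mathcal R(G)=\mathbb E\|\hat\theta(W,S)-\theta_G(S)\|^2 .$$

**Task complexity.** Let $M^*_\varepsilon$ be the least $M$ for which some randomized meta-learner has regret at most $\varepsilon$ in every environment. It is $\infty$ if there is no such $M$.

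**Input distributions.** *Gaussian inputs* means $\mu=\mathcal N(0,I_d)$. *Polynomial features* means $x=\Phi(u)$, where $u$ is uniform on $(-1,1)^p$ and the $d$ coordinates of $\Phi$ are linearly independent polynomials. For such a map define the cone

$$\mathcal S_n=\Big\{\sum_{i=1}^n t_i\Phi(u_i):\ t_i\in\mathbb R,\ u_i\in(-1,1)^p\Big\}.$$

Let $r_-$ be the least $n$ for which $\mathcal S_n$ has positive volume, and $r_+$ the least $n$ for which it is dense. These are the smallest and largest typical ranks of $\Phi$. The cone is semialgebraic. It therefore has zero volume exactly when a nonzero polynomial vanishes on it, and it is dense exactly when its complement has zero volume. In particular $r_-\le r_+\le d$.

**An example with polynomial regression.** For $\Phi(u)=(1,u,\dots,u^{d-1})$ we have

$$r_-=\lceil d/2\rceil,\qquad r_+=d. \tag{1}$$

Indeed, $\mathcal S_n$ has $2n$ parameters, and when $2n\ge d$ the vectors $\Phi(u_i),\Phi'(u_i)$ at distinct points span $\mathbb R^d$. This gives $r_-$. Each element of $\mathcal S_{d-1}$ is orthogonal to the coefficient vector of a monic polynomial $\prod_{i<d}(u-u_i)$. These coefficient vectors are bounded, so $\mathcal S_{d-1}$ misses a neighborhood of $(0,\dots,0,1)$. This gives $r_+$.

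## 4 Information theoretic lower bounds on task complexity

We begin with Gaussian inputs. The proofs for this section are in Appendix B.

**Theorem 1 (Gaussian lower bound).** *For each $k\ge1$ there are $c,\sigma_0>0$ with the following property. For Gaussian inputs, every $d>k$, every $n\ge1$, every $\sigma\le\sigma_0$ and every $\varepsilon<1/(32(k+3))$,*

$$M^*_\varepsilon\ \ge\ \begin{cases}c\,d\,\sigma^{-(2k-n)}\log(1/\sigma),& n\le k,\\[2pt] c\,\sigma^{-k}(1+d/n),& n>k.\end{cases}$$

The hard environment hides about $\sigma^{-k}$ special tasks in a diffuse background. The oracle recognizes them from $k$ shots. A meta-learner must first locate a constant fraction of them, at a cost of order $d\log(1/\sigma)$ nats each. A training task with $n\le k$ examples supplies only $O(\sigma^{k-n})$ nats.

**Stronger bounds for partially visible environments.** A training task probes the Fourier transform of $G$ only on the span of its inputs. Gaussian inputs reach every direction, but polynomial features reach only $\mathcal S_n$.

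**Theorem 2 (Feature map lower bound).** *Fix polynomial features and $1\le n<k<d$ with $n<r_+$. There are $c,\varepsilon_0,\sigma_0>0$ such that for all $\varepsilon\le\varepsilon_0$ and $\sigma\le\sigma_0$,*

$$M^*_\varepsilon\ge e^{c/\sigma}.$$

*If $n<r_-$, then $M^*_\varepsilon=\infty$ in the same range.*

## 5 Analysis of a backprojection meta-learner

The proofs for this section are in Appendix C.

### 5.1 Minimax upper bounds for Gaussian inputs

**Theorem 3 (Gaussian upper bound).** *For Gaussian inputs, $1\le n\le k$ and every $\varepsilon>0$,*

$$M^*_\varepsilon\le C(k,\varepsilon)\,d\,\sigma^{-(2k-n)}\log(1/\sigma).$$

The learner pads each training task to $k+1$ examples with unlabeled inputs and rotates the examples at random. It then holds a longer task whose label vector is known only through an $n$-dimensional projection. Backprojection turns this into an unbiased estimate of a smoothed label density, with second moment $O(\sigma^{-(2k-n)})$. These estimates drive multiplicative weights over a net of $\mathbb B$. The dimension $d$ enters only through the logarithm of the size of the net.

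Longer training tasks can be handled by standard density estimation. We say that $\mu$ is *$\kappa$-regular* if $\Sigma=\mathbb E xx^\top\succeq I/\kappa$ and $\mathbb E\langle x,v\rangle^4\le\kappa\|v\|^4$ for all $v$. Gaussian inputs are 3-regular, and polynomial features are regular for some $\kappa$.

**Proposition 4 (Long training tasks).** *For $\kappa$-regular inputs and $n>k$,*

$$M^*_\varepsilon\le C(k,\varepsilon,\kappa)\,\sigma^{-k}\Big(1+\frac dn\log\frac1\sigma\Big).$$

### 5.2 Minimax upper bounds for polynomial features

**Theorem 5 (Feature map upper bound).** *Fix polynomial features, $n$, $k$ and $\varepsilon>0$. As $\sigma\to0$,*

$$M^*_\varepsilon\le\begin{cases}\exp(O(1/\sigma)),& n\ge r_-,\\ \exp(o(1/\sigma)),& n\ge r_+,\\ \sigma^{-O(1)},& n\ge 2r_-.\end{cases}$$

### 5.3 Asymptotic behavior of the task complexity

**Corollary 6.** *Let $k<d$ and let $\varepsilon$ be a sufficiently small constant. For Gaussian inputs and $n\le k$, uniformly in $d$ and small $\sigma$,*

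$$M^*_\varepsilon\asymp d\,\sigma^{-(2k-n)}\log(1/\sigma).$$

*For fixed polynomial features and $n<k$, as $\sigma\to0$,*

$$M^*_\varepsilon=\begin{cases}\infty,& n<r_-,\\ \exp(\Theta(1/\sigma)),& r_-\le n<r_+,\end{cases}\qquad\text{and}\qquad M^*_\varepsilon\le\exp(o(1/\sigma))\ \text{ if } n\ge r_+ .$$

Thus a few-shot meta-learner need not cover the environment. For Gaussian inputs and fixed $k$ and $\sigma$, a number of tasks linear in $d$ suffices, even with one example per task.

Task identity does matter. Drawing examples from the environment with identities hidden is the case $n=1$. For Gaussian inputs it requires $\Theta(\sigma^{-(k-1)})$ times as many labels as tasks of size $k$.

The effect of task size is much stronger for polynomial regression. Take seven coefficients and five shots. By (1), no number of tasks suffices when $n\le3$, and $\exp(\Theta(1/\sigma))$ tasks are needed when $n=4$. When $n=6$, $O(\sigma^{-5}\log(1/\sigma))$ tasks suffice.

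## 6 Conclusion

We have determined how the number and size of training tasks trade off in few-shot linear regression with Gaussian inputs and an arbitrary environment. For polynomial features, we have identified when short training tasks are insufficient and when they are exponentially expensive.

Several questions remain open. Our constants are not sharp in $k$ or $\varepsilon$, and a logarithmic gap remains for $n>k$. For polynomial features we have not settled the case $n=k$, nor the exact growth when $n\ge r_+$. Our learner also takes time exponential in $d$.

## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $M,\ n,\ k$ | number of training tasks, examples per training task, shots |
| $m$ | $k+1$ |
| $W,\ S$ | meta-training set, support set |
| $\theta_G,\ \mathcal R(G)$ | Bayes rule and Bayes risk with $k$ shots |
| $\phi$ | standard Gaussian density in the relevant dimension |
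| $\mathcal F$ | Fourier transform |
| $c,\ C$ | positive constants that may change between occurrences |

Projection onto $\mathbb B$ cannot increase the loss. We therefore assume that all estimates lie in $\mathbb B$, so that losses are at most 4.

## Appendix B. Lower bound proofs

### B.1 Proof of Theorem 1

Constants in this proof depend only on $k$. Terms $o(1)$ vanish as $\sigma\to0$, uniformly in $d$, $n$ and $M$.

Let $U_1$ and $U_0$ be uniform on $\mathbb B$ and $\frac12\mathbb B$. Draw centers $c_1,\dots,c_N$ independently from $U_0$, where $N=\lfloor a\sigma^{-k}\rfloor$ and $a\le1$ is chosen in Step 1. Set

$$\nu=\frac1N\sum_i\delta_{c_i},\qquad G=\tfrac12(U_1+\nu).$$

We bound the regret averaged over the centers.

Under $U_0$, the component of $\theta$ in $\ker X$ has conditional mean zero by reflection symmetry. Hence

$$\mathcal R(U_0)\ge\frac{d-k}{4(d+2)}\ge\beta:=\frac1{4(k+3)}.$$

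**Step 1: the oracle recognizes the centers.** For every $v$ we have $\mathbb P(\|c_i-v\|\le r)\le(2r)^d$. Therefore

$$\mathbb E\|c_i-v\|^{-k}\le2^kd/(d-k)\le2^k(k+1).$$

Given $\theta$ and $c_i$, the residual $y-Xc_i$ has law $\mathcal N(0,(\sigma^2+\|\theta-c_i\|^2)I_k)$. So a center independent of $\theta$ satisfies $\|y-Xc_i\|\le T\sigma$ with probability at most $(2T\sigma)^k(k+1)$. A center equal to $\theta$ fails this test with probability at most $k/T^2$.

Consider the rule that outputs a center passing the test if there is one, and $\theta_{U_1}(S)$ otherwise. Choosing $T$ large and then $a$ small gives

$$\mathbb E\,\mathcal R(G)\le\tfrac12\mathcal R(U_1)+\beta/8.$$

Let $\bar\nu=\mathbb E[\nu\mid W]$. Given $W$, the novel task has law $\frac12(U_1+\bar\nu)$. Every meta-learner therefore has average risk at least $\frac12\mathcal R(U_1)+\frac12\mathbb E\,\mathcal R(\bar\nu)$. Its average regret is at least $\beta/8=1/(32(k+3))$ provided that

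$$\mathbb E\,\mathcal R(\bar\nu)\ge\beta/2. \tag{2}$$

**Step 2: reduction to an energy.** Put $\Delta=\bar\nu-U_0$ and $\varphi(\theta)=(1,\theta,\|\theta\|^2)$. Let $q_\theta$ be the density of $\mathcal N(X\theta,\sigma^2I_k)$. The loss of any rule has the form $\langle\varphi(\theta),w(S)\rangle$ with $\|w\|\le\sqrt6$. Applying this to the Bayes rule for $\bar\nu$ gives, for any $T'>0$,

$$\mathcal R(U_0)-\mathcal R(\bar\nu)\le\sqrt6\,\mathbb E_X\!\int\Big\|\int\varphi(\theta)q_\theta(y)\,d\Delta\Big\|dy\le\frac C{T'^2}+CT'^{k/2}\mathcal E(\Delta)^{1/2}.$$

Here we used Markov's inequality on $\|y\|>T'$ and Cauchy–Schwarz on the complement, with

$$\mathcal E(\Delta)=\mathbb E_X\!\int\Big\|\int\varphi\, q_\theta\,d\Delta\Big\|^2dy=\iint K\,d\Delta\,d\Delta .$$

A Gaussian integral gives

$$K(\theta,\theta')=\frac{\langle\varphi(\theta),\varphi(\theta')\rangle}{\big(2\pi(2\sigma^2+\|\theta-\theta'\|^2)\big)^{k/2}}.$$

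Thus (2) holds once $\mathbb E\,\mathcal E(\Delta)$ is below a small constant.

**Step 3: only precisely located centers carry energy.** Set

$$\alpha=\frac1{2(k+1)},\qquad r=\sigma^{1-\alpha},\qquad s_0=\sigma^{\alpha-2}.$$

Since $k\le(1-2\alpha)d$, for small $\sigma$ we have

$$\sigma^{-k}(2r)^d\le(2\sigma^\alpha)^d\le\sigma^{\alpha d/2}. \tag{3}$$

Up to a constant factor,

$$K=\langle\varphi(\theta),\varphi(\theta')\rangle\int_0^\infty s^{k/2-1}e^{-s(2\sigma^2+\|\theta-\theta'\|^2)}ds .$$

Split the integral at $s_0$ to write $K=K_0+K_1$, with corresponding energies $\mathcal E_0$ and $\mathcal E_1$. Both kernels are positive semidefinite, and

$$K_0(\theta,\theta)\le Cs_0^{k/2},\qquad 0\le K_1(\theta,\theta')\le C\sigma^{-k}e^{-s_0\|\theta-\theta'\|^2}.$$

In particular $K_1=o(1)$ at distances above $r$, and (3) gives $\mathcal E_1(U_0)=o(1)$.

By Jensen's inequality and the independence of the centers,

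$$\mathbb E\,\mathcal E_0(\Delta)\le\mathbb E\,\mathcal E_0(\nu-U_0)\le Cs_0^{k/2}/N=o(1).$$

For $\mathcal E_1$, draw $c'_1,\dots,c'_N$ from the joint posterior of the centers, conditionally independently of the true centers given $W$. Let $\nu'$ be their empirical measure, which has the same law as $\nu$. Call $c_i$ *matched* if it is within $r$ of some $c'_j$. Let $\tau$ be the expected fraction of matched centers, and let $\nu^\circ$ be the restriction of $\nu$ to them. Since $\mathbb E\bar\nu=U_0$,

$$\mathbb E\,\mathcal E_1(\Delta)\le\mathbb E\,\mathcal E_1(\bar\nu)=\mathbb E\iint K_1\,d\nu\,d\nu'\le o(1)+\big(\mathbb E\,\mathcal E_1(\nu^\circ)\;\mathbb E\,\mathcal E_1(\nu')\big)^{1/2}.$$

The diagonal terms contribute at most $C\tau$ to $\mathbb E\,\mathcal E_1(\nu^\circ)$ and at most $C$ to $\mathbb E\,\mathcal E_1(\nu')$. Because $K_1\ge0$, the off-diagonal terms contribute at most $\mathcal E_1(U_0)$ to each. Hence

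$$\mathbb E\,\mathcal E(\Delta)\le C\sqrt\tau+o(1).$$

It remains to make $\tau$ smaller than a suitable constant.

**Step 4: locating centers requires information.** By (3), the $r$-neighborhood of the points $c_j'$ has $U_0$-measure at most $\sigma^{\alpha d/2}$. This set is generated from $W$. Fano's inequality therefore gives

$$\mathbb P(c_i\text{ is matched})\le\frac{I(c_i;W)+\log2}{(\alpha d/2)\log(1/\sigma)}.$$

The centers are independent, and the training tasks are independent given the centers. Thus $\sum_iI(c_i;W)\le MI_1$, where $I_1$ is the mutual information between all the centers and one training task. Consequently

$$\tau\le\frac{CMI_1\sigma^k}{d\log(1/\sigma)}+o(1). \tag{4}$$

For $n>k$, the Gaussian capacity bound $I_1\le\frac n2\log(1+\sigma^{-2})$ makes $\tau$ small when $M\le c\sigma^{-k}d/n$. Also, conditional on not being used by any training task, a center has law $U_0$ and is independent of $W$. So $\tau\le M/N+o(1)$, which is small when $M\le c\sigma^{-k}$. This proves the second case of the theorem.

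**Step 5: a short task carries little information.** For $n\le k$ we show that $I_1\le C\sigma^{k-n}$. With (4), this completes the proof.

A standard Gaussian vector in $\mathbb R^n$ is the product of a variable $\rho\sim\chi_{n+2}$ and an independent uniform point of the unit ball. Revealing $\rho$ can only increase the information.

Given $X$ and $\rho$, the labels of task $\theta$ are uniform on a ball about $X\theta$ of radius $\sigma\rho$. Denote its volume by $v$. Let $h_0$ and $h_1$ be the label densities under $U_0$ and $U_1$. As a function of the centers, the label density under $G$ has mean $(h_0+h_1)/2$ and variance at most $h_0/(4Nv)$. Bounding KL divergence by $\chi^2$ divergence gives

$$I_1\le\mathbb E_{X,\rho}\,\frac1{2Nv}\int_{h_0>0}\frac{h_0}{h_1}\,dy .$$

Under $U_1$, the density $f_1(w)$ of $X\theta$ is proportional to $(1-w^\top(XX^\top)^{-1}w)_+^{(d-n)/2}$. Under $U_0$ it is $f_0(w)=2^nf_1(2w)$. Hence

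$$f_0(w)\le2^ne^{-(d-n)\|w\|^2/\|X\|^2}f_1(w).$$

Each $h_i(y)$ is the average of $f_i$ over the ball of radius $\sigma\rho$ about $y$. It follows that

$$\int_{h_0>0}\frac{h_0}{h_1}\le2^n\!\int e^{-(d-n)(\|y\|-\sigma\rho)_+^2/\|X\|^2}dy\le C\Big(\sigma\rho+\frac{\|X\|}{\sqrt{d-n}}\Big)^n .$$

Finally, $\mathbb E\rho^{-n}<\infty$, $\mathbb E\|X\|^n\le Cd^{n/2}$ and $d/(d-n)\le k+1$. Therefore $I_1\le C\sigma^{-n}/N\le C\sigma^{k-n}$. ∎

### B.2 Proof of Theorem 2

Constants may now depend on $\Phi$, $n$ and $k$.

**Lemma 7 (A perturbation hidden from short tasks).** *There is a real Schwartz function $\psi$ such that $\mathcal F\psi$ does not vanish identically on $\mathcal S_k$. For small $\sigma$ there are also real functions $\psi_\sigma$ with the following properties.*

1. *They are supported in $\|v\|\le1/(2\sigma)$ and have integral zero.*
2. *They satisfy $|\psi_\sigma|\le|\psi|$ and converge to $\psi$ in $L^1$.*
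3. *We have $\sup_{\mathcal S_n}|\mathcal F\psi_\sigma|\le Ce^{-c/\sigma}$, and this supremum is zero if $n<r_-$.*

*Proof.* Suppose first that $n<r_-$. Let $Q$ be a nonzero polynomial of least degree vanishing on $\mathcal S_n$. Since $\mathcal S_n$ is a cone, we may take $Q$ homogeneous.

If $Q$ vanished on $\mathcal S_{n+1}$, its derivative in each direction $\Phi(u)$ would vanish on $\mathcal S_n$, and hence identically by minimality. These directions span $\mathbb R^d$, so $Q$ would be constant, which is impossible. Take $\psi_\sigma=\psi=Q(\partial)\chi$, where $\chi$ is smooth and compactly supported with integral one. Its transform is a constant multiple of $Q\,\mathcal F\chi$, and $\mathcal F\chi\ne0$ near the origin. All claims follow.

Suppose next that $r_-\le n<r_+$. There is a point $\omega_0\in\mathcal S_{n+1}\setminus\overline{\mathcal S_n}$. Otherwise $\overline{\mathcal S_n}$ would be closed under adding multiples of each $\Phi(u)$, and would equal $\mathbb R^d$. Choose a real odd $\psi$ whose transform is smooth, is nonzero at $\omega_0$, and has compact support disjoint from $\overline{\mathcal S_n}$. Put

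$$\psi_\sigma(v)=\psi(v)e^{-\sigma\|v\|^2}\mathbf 1\{\|v\|\le1/(2\sigma)\}.$$

The first two properties are immediate. The Gaussian factor convolves $\mathcal F\psi$ with a Gaussian of variance $2\sigma$, which gives values $O(e^{-c/\sigma})$ on $\mathcal S_n$. The truncation changes the transform by at most $\|\psi\|_1e^{-1/(4\sigma)}$. ∎

**The environments.** Since designs of full rank are dense, there is a $k$-example design $X_0$ of full rank such that $\mathcal F\psi$ does not vanish identically on its row space. Choose a unit vector $e\in\ker X_0$. Put $N=\lceil\sigma^{-k}\rceil$, and draw $N$ independent uniform centers from each of the balls $B_\pm=\pm\frac14e+\frac18\mathbb B$.

For $s\in\{\pm1\}^{2N}$, let $G_s$ be the law of $c_I+\sigma V$. Here $I$ is a uniform index, and given $I$ the vector $V$ has density $(|\psi_\sigma|+s_I\psi_\sigma)/\|\psi_\sigma\|_1$. Each $G_s$ is supported in $\mathbb B$. We draw $s$ uniformly.

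For a design $X$ of any size, define

$$a^X(w)=\int\phi(w-Xv)\frac{|\psi_\sigma(v)|}{\|\psi_\sigma\|_1}dv,\qquad b^X(w)=\int\phi(w-Xv)\frac{\psi_\sigma(v)}{\|\psi_\sigma\|_1}dv .$$

**Training tasks hardly depend on $s$.** For an $n$-example design, Fourier inversion and Lemma 7 give $\|b^X\|_\infty\le Ce^{-c/\sigma}$. Designs are bounded, so $|b^X|$ has mass $O(e^{-c/\sigma})$ outside a ball of radius $C/\sigma$. Thus $\|b^X\|_1\le Ce^{-c'/\sigma}$.

With $\bar G=\mathbb E_sG_s$, the laws of $W$ under $G_s$ and $\bar G$ are therefore within $CMe^{-c'/\sigma}$ in total variation. They coincide if $n<r_-$. Since losses are bounded, it suffices to find centers for which every rule $h(S)$ not depending on $s$ has average regret at least a positive constant.

**The oracle does depend on $s$.** For a $k$-example design, write $a_i=a^X((y-Xc_i)/\sigma)$ and define $b_i$ likewise. Then $|b_i|\le a_i$. The label density is

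$$\frac{\sigma^{-k}}{2N}\sum_i(a_i+s_ib_i),$$

and the prefactor is at least $1/4$.

Let $\bar c_s=\mathbb E_{G_s}[c_I\mid S]$. It differs from the oracle by $O(\sigma)$ in $L^2$, because $\mathbb E\|V\|^2\le C$. Averaging over the signs gives

$$\begin{aligned}\mathbb E\|h-\bar c_s\|^2&\ge\frac14\mathbb E_X\!\int\mathbb E_s\frac{\|\sum_i(a_i+s_ib_i)(c_i-h)\|^2}{\sum_i(a_i+s_ib_i)}dy\\&\ge\frac18\mathbb E_X\!\int\frac{\sum_ib_i^2\|c_i-h\|^2}{\sum_ia_i}dy\\&\ge\frac1{512}\mathbb E_X\!\int\frac{\min_\pm\sum_{c_i\in B_\pm}b_i^2}{\sum_ia_i}dy .\end{aligned} \tag{5}$$

The last step uses that every point is at distance at least $1/8$ from one of the two balls. The final expression does not involve $h$, and we now average it over the centers.

As $X\to X_0$ and $\sigma\to0$, the function $b^X$ converges uniformly to a continuous function. The limit is not identically zero, by the choice of $X_0$. So there is a ball $O\subset\mathbb R^k$ on which $|b^X|\ge c$, for all small $\sigma$ and all $X$ near $X_0$.

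For such $X$, the density of $Xc_i$ is bounded above. Since $X_0e=0$, it is also bounded below near the origin, for centers from either ball. Fix $y$ in a small neighborhood of the origin. Then

$$\mathbb P\big((y-Xc_i)/\sigma\in O\big)\ge c\sigma^k,\qquad \mathbb E\sum_ia_i\le C.$$

By independence, with probability at least a constant each ball contains a center with $|b_i|\ge c$. By Markov's inequality, at least half of this probability remains after requiring $\sum_ia_i\le C'$, for a large constant $C'$.

Designs near $X_0$ have positive probability. The expectation of (5) is therefore at least a positive constant, and some choice of centers attains it. ∎

## Appendix C. Upper bound proofs

We use two standard results.

**Minimum distance estimation** (Devroye and Lugosi, 2001, Chapter 6). Given $B$ independent observations with average law $P$ and a finite family $\mathcal Q$ of laws, one can select $\hat Q\in\mathcal Q$ with

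$$\mathbb E\|\hat Q-P\|_1\le3\min_{Q\in\mathcal Q}\|Q-P\|_1+C\sqrt{\log(2|\mathcal Q|)/B}. \tag{6}$$

The observations need not be identically distributed, since the only probabilistic step in the proof is Hoeffding's inequality.

**Remez inequality** (Brudnyi and Ganzburg, 1973). For $0<\lambda<1$ there is $\Lambda=\Lambda(\lambda,d)>1$, tending to 1 as $\lambda\to1$, with the following property. If a measurable set $E$ occupies a fraction at least $\lambda$ of a ball $B\subset\mathbb R^d$, then every real polynomial $Q$ of degree at most $\ell$ satisfies

$$\sup_B|Q|\le\Lambda^\ell\sup_E|Q|. \tag{7}$$

### C.1 From label densities to regret

Let $\mu$ be $\kappa$-regular. Constants in this subsection depend only on $k$ and $\kappa$. Let $\zeta\in\mathbb R^m$ have density

$$L(z)\propto(1+\|z\|^2)^{-\min(n,k)/2-m-1},$$

which has a finite second moment. For $\delta\in(0,1]$ let $D=\mathrm{diag}(\delta\sigma,\dots,\delta\sigma,\delta)$.

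A *blurred task* is $(X,z)$, where $(X,y)$ has $m$ examples and $z=y+D\zeta$. The first $k$ labels are barely changed, and the last is kept only at constant resolution.

Write $p_\theta$ and $p_G$ for the conditional densities of $z$ given $X$, and set

$$\operatorname{dist}(G,G')=\mathbb E_X\|p_G-p_{G'}\|_1.$$

For the box $\mathcal B=[-T,T]^m$, Markov's inequality and the distance between shifted Gaussians give

$$\mathbb E_X\!\int_{\mathcal B^c}p_\theta\le C/T^2,\qquad \mathbb E_X\|p_\theta-p_{\theta'}\|_1\le C\|\theta-\theta'\|/\sigma. \tag{8}$$

**Lemma 8 (Plug-in regret).** *For all environments $G$ and $G'$,*

$$\mathbb E_G\|\theta_{G'}(S)-\theta_G(S)\|^2\le C\big(\delta+\sqrt{\operatorname{dist}(G,G')}\big).$$

*Proof.* Put $v=\theta_G-\theta_{G'}$ and $f(\theta,S)=\langle\theta-\theta_{G'}(S),v(S)\rangle$. Then $|f|\le4$, the left side of the claim equals $\mathbb E_Gf$, and $\mathbb E_{G'}f=0$.

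Let $\tilde S$ be the first $k$ examples of a blurred task. Given $\theta$, the laws of $S$ and $\tilde S$ are within $\delta\,\mathbb E\|\zeta\|$ in total variation. Replacing $S$ by $\tilde S$ thus changes each expectation by at most $C\delta$. Define

$$\Psi(X,z)=\big\langle z_m\Sigma^{-1}x_m-\theta_{G'}(\tilde S),\ v(\tilde S)\big\rangle .$$

The input $x_m$ is independent of $(\theta,\tilde S)$ and of the noise, and $\zeta_m$ is symmetric given the other coordinates of $\zeta$. Hence $\mathbb E[\Psi\mid\theta,\tilde S]=f(\theta,\tilde S)$. Regularity gives $\mathbb E[\Psi^2\mid\theta]\le C$. By Cauchy–Schwarz,

$$|\mathbb E_G\Psi-\mathbb E_{G'}\Psi|\le(\mathbb E_G\Psi^2+\mathbb E_{G'}\Psi^2)^{1/2}\operatorname{dist}(G,G')^{1/2}.\qquad∎$$

### C.2 Backprojection

**Lemma 9 (An unbiased surrogate).** *Let the inputs be Gaussian and $n\le k$. From one training task and independent randomness, one can compute an $m$-example Gaussian design $X$ and a function $F:\mathbb R^m\to\mathbb R$ such that, in every environment,*

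$$\mathbb E[F(z)\mid X]=p_G(z),\qquad\|F\|_\infty\le V,\qquad\mathbb E\int_{\mathcal B}F^2\le V,$$

*where $V=C(k,\delta,T)\,\sigma^{-(2k-n)}\ge1$.*

*Proof.* **The filter.** If $A$ is a standard Gaussian $n\times m$ matrix, then

$$\mathbb E\big[s^{-n/2}e^{-\|Az\|^2/(2s)}\big]=(s+\|z\|^2)^{-n/2}.$$

Differentiate $m+1$ times at $s=1$ and normalize. This gives a function $H$ on $\mathbb R^n$, a polynomial times a Gaussian, with

$$\mathbb EH(Az)=L(z)\quad\text{for all }z\in\mathbb R^m .$$

Let $A_1$ consist of the first $k$ columns of $A$, and put $J=\det(A_1A_1^\top)^{-1/2}$. The determinant is distributed as a product of independent $\chi^2$ variables with $k,\dots,k-n+1$ degrees of freedom. Hence $\mathbb E\sqrt J<\infty$. Define

$$w(A)=\frac{1+\sqrt J}{\mathbb E(1+\sqrt J)},$$

and draw $A$ from the law with density $w$ relative to the Gaussian law.

**The simulated task.** Choose an orthogonal $m\times m$ matrix $O$ whose first $n$ columns span the row space of $AD^{-1}$. Extend the training task by $m-n$ fresh Gaussian inputs, whose labels are unobserved. Call the result $(X',y')$, and set $(X,y)=(OX',Oy')$.

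By rotation invariance, $(X,y)$ has law $P_G^m$ given $A$, so it is independent of $A$. The last $m-n$ columns of $AD^{-1}O$ vanish, so $AD^{-1}y$ depends only on observed labels. We can therefore compute

$$F(z)=\frac{H(AD^{-1}(z-y))}{w(A)\det D}.$$

**Moments.** Averaging over $A$ gives $L(D^{-1}(z-y))/\det D$. Averaging this over $y$ given $X$ gives $p_G(z)$. Since $w$ is bounded below and $\det D=\delta^m\sigma^k$, we have $\|F\|_\infty\le C\sigma^{-k}\le V$.

For the second moment, fix $z_m$ and the component of $(z_1,\dots,z_k)$ in $\ker A_1$. Both range over bounded sets when $z\in\mathcal B$. The integral of $H(AD^{-1}(z-y))^2$ over the row space of $A_1$ equals $(\delta\sigma)^nJ\|H\|_2^2$. Thus

$$\int_{\mathcal B}F^2\le C\sigma^{n-2k}J/w(A)^2 .$$

The expectation of $J/w^2$ under our law equals the Gaussian expectation of $J/w$, which is at most $C\,\mathbb E\sqrt J$. ∎

### C.3 Proof of Theorem 3

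Fix $\eta\in(0,1/2]$ and put $r=\eta\sigma/V$. Let $\mathcal N\subset\mathbb B$ be an $r$-net with at most $(3/r)^d$ points, and let $G_1$ be uniform on it.

At step $t$, apply Lemma 9 to the $t$-th training task to obtain $(X_t,F_t)$. With all densities evaluated at the design $X_t$, set

$$g_t(\theta)=\int_{\mathcal B}p_\theta\,\frac{F_t-p_{G_t}}{1+p_{G_t}}\,dz,\qquad G_{t+1}(\theta)\propto G_t(\theta)e^{\gamma g_t(\theta)},\qquad\gamma=\frac\eta V .$$

The meta-learner uses the Bayes rule for $\hat G=\frac1M\sum_{t\le M}G_t$.

We have $|g_t|\le2V$, so $|\gamma g_t|\le1$. Apply $e^u\le1+u+u^2$ to the normalizing constants and telescope. For every $\theta\in\mathcal N$ this gives

$$\sum_t\Big(g_t(\theta)-\int g_t\,dG_t\Big)\le\frac{d\log(3/r)}\gamma+\gamma\sum_t\int g_t^2\,dG_t. \tag{9}$$

The denominator in $g_t$ controls the last term, however concentrated $G$ and $G_t$ may be. By Jensen's inequality,

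$$\int g_t^2\,dG_t\le\int_{\mathcal B}\frac{p_{G_t}(F_t-p_{G_t})^2}{(1+p_{G_t})^2}\le\frac12\int_{\mathcal B}F_t^2+2,$$

which has expectation at most $3V$.

By (8), rounding $\theta$ to the net changes $\mathbb Eg_t(\theta)$ by at most $CVr/\sigma=C\eta$. Moreover, unbiasedness gives

$$\mathbb E\Big[\int g_t\,d(G-G_t)\ \Big|\ G_t,X_t\Big]=\int_{\mathcal B}\frac{(p_G-p_{G_t})^2}{1+p_{G_t}}.$$

Average (9) over the rounding of $\theta\sim G$ and take expectations. If $M\ge\eta^{-2}Vd\log(3/r)$, we obtain

$$\frac1M\sum_t\mathbb E\int_{\mathcal B}\frac{(p_G-p_{G_t})^2}{1+p_{G_t}}\le C\eta .$$

Now $X_t$ is independent of $G_t$, and $\int_{\mathcal B}(1+p_{G_t})\le|\mathcal B|+1$. Convexity, Cauchy–Schwarz and (8) give

$$\mathbb E\operatorname{dist}(G,\hat G)\le C\sqrt{(|\mathcal B|+1)\eta}+C/T^2,$$

where $C$ depends only on $k$.

Choose $\delta$, then $T$, then $\eta$, as functions of $k$ and $\varepsilon$. Lemma 8 then bounds the regret by $\varepsilon$. The number of tasks used is at most $C(k,\varepsilon)\,d\,\sigma^{-(2k-n)}\log(1/\sigma)$. ∎

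### C.4 Proof of Proposition 4

Let $G^{(N)}$ be the empirical measure of $N$ draws from any environment $G$. Since $p_\theta\le\|L\|_\infty\delta^{-m}\sigma^{-k}$, a variance bound and (8) give

$$\mathbb E\operatorname{dist}(G,G^{(N)})\le\sqrt{|\mathcal B|\,\|L\|_\infty\delta^{-m}\sigma^{-k}/N}+C/T^2 .$$

Fix $\delta$ and $\eta$. The right side is at most $\eta$ for suitable $T$ and all $N\ge N_0=\lceil C\sigma^{-k}\rceil$.

Let $\mathcal Q$ contain the blurred-task laws of all empirical measures of $N_0$ points from an $\eta\sigma$-net. By the last display and (8), this family approximates every environment within $C(k,\kappa)\eta$. Also $\log|\mathcal Q|\le N_0d\log(3/(\eta\sigma))$.

Split each training task into $\lfloor n/m\rfloor$ blocks of $m$ examples, and blur each block. Given the $M$ task parameters, the blocks are independent. Their average law is that of a blurred task from $G^{(M)}$. Apply (6) conditionally. If $M\ge N_0$, the selected environment satisfies

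$$\mathbb E\operatorname{dist}(G,\hat G)\le C(k,\kappa)\eta+C\sqrt{\frac{N_0d\log(3/(\eta\sigma))}{M\lfloor n/m\rfloor}} .$$

Lemma 8, with $\delta$ and $\eta$ small, completes the proof. ∎

### C.5 Proof of Theorem 5

Constants may depend on $\Phi$, $n$, $k$ and $\varepsilon$.

**Fitting the training law.** Let $\eta\in(0,1/2)$. Round parameters to a $c\eta\sigma$-net, and take a $c\eta$-net of the mixture weights in $\ell_1$. The logarithm of the number of resulting environments is polynomial in $1/(\eta\sigma)$. By (6) and Markov's inequality, $(\eta\sigma)^{-C}$ tasks give an environment $\hat G$ with

$$\|P_G^n-P_{\hat G}^n\|_1\le\eta \tag{10}$$

with probability at least $1-\varepsilon/8$. Failure contributes at most $\varepsilon/2$ to the regret. We assume (10) and define

$$f(\omega)=\int e^{i\langle\omega,\theta\rangle/\sigma}\,d(G-\hat G)(\theta).$$

**A sufficient Fourier bound.** In $\mathbb R^m$ write $\phi=\phi_1+\phi_2$, where $\|\phi_2\|_1\le\delta$ and $\mathcal F\phi_1$ is smooth with compact support. Let $B_T$ be a closed centered ball containing $X^\top t$ for every $m$-example design $X$ and every $t$ in that support.

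Consider the difference of the $m$-label densities under $G$ and $\hat G$. The part arising from $\phi_2$ has $L^1$ norm at most $2\delta$. By Fourier inversion, the part arising from $\phi_1$ is pointwise at most $C\sigma^{-m}\sup_{B_T}|f|$. Labels lie in a fixed ball with probability $1-o(1)$. Therefore

$$\sup_{B_T}|f|=O(\sigma^{m+1}) \tag{11}$$

implies $\|P_G^m-P_{\hat G}^m\|_1\le2\delta+o(1)$.

Blurring cannot increase this distance. For small fixed $\delta$, Lemma 8 then gives regret at most $\varepsilon/2$. It remains to choose $\eta$ so that (11) holds.

**The visible frequencies.** Comparing the characteristic functions of the training labels in (10) gives

$$\mathbb E_X|f(X^\top t)|\le\eta\, e^{\|t\|^2/2}\qquad(t\in\mathbb R^n).$$

Averaging over $t\sim\mathcal N(0,I_n/2)$ gives $\mathbb E|f(X^\top t)|\le2^{n/2}\eta$.

Let $\mathcal O_n$ be the image of the points at which $(u,t)\mapsto\sum_it_i\Phi(u_i)$ is a submersion. This set is open and invariant under nonzero scalings. By Sard's theorem it contains almost all of $\mathcal S_n$. On $\mathcal O_n$, the law of $X^\top t$ locally dominates a positive multiple of Lebesgue measure. Hence for every compact $K\subset\mathcal O_n$,

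$$\int_K|f|\le C_K\,\eta. \tag{12}$$

**The cases $n\ge r_-$ and $n\ge r_+$.** Fix $0<\lambda<|\mathcal S_n\cap B_T|/|B_T|$. By (12), for small $\eta$ we have $|f|\le\sqrt\eta$ on a fraction $\lambda$ of $B_T$.

Take $\Lambda$ from (7) and put $\ell=\lceil e^2\Lambda T/\sigma\rceil$. On $B_T$, the Taylor polynomial of $f$ of degree $\ell-1$ has error at most

$$2(T/\sigma)^\ell/\ell!\le2(e\Lambda)^{-\ell}.$$

Applying (7) to its real and imaginary parts gives

$$\sup_{B_T}|f|\le2\Lambda^\ell\sqrt\eta+6e^{-\ell}.$$

Thus $\eta=\Lambda^{-2\ell}\sigma^{2m+2}$ ensures (11), with

$$\log M\le C\,\frac{\Lambda\log\Lambda}\sigma+O(\log(1/\sigma)).$$

This proves the first case. If $n\ge r_+$, then $\lambda$, and hence $\Lambda$, can be taken arbitrarily close to 1. This proves the second.

**The case $n\ge2r_-$.** We use the doubling argument of Blekherman and Teitler (2015). Fix $\omega_0\in\mathcal O_{r_-}$. Any $\omega$ can be written as $(\omega+s\omega_0)-s\omega_0$, and for large $s$ both terms lie in $\mathcal O_{r_-}$. Hence $\mathcal O_n=\mathbb R^d$, and (12) holds with $K=B_T$.

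Since $f$ is $(2/\sigma)$-Lipschitz and bounded by 2, it follows that

$$\sigma^d\Big(\sup_{B_T}|f|\Big)^{d+1}\le C\eta .$$

A fixed power $\eta=\sigma^{C}$ therefore ensures (11), and $M$ is polynomial in $1/\sigma$. ∎
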